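# Self-Sampled EASIeST with Growing Step Sizes Can Need a Tower of Exponentials to Halve the Dual Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** EASIeST minimizes the conditional value-at-risk (CVaR) of $n$ scenarios by Bregman proximal steps on blocks of $m$ dual weights. Its implemented version draws each block from the current weights and increases the step size geometrically. We study this sampling rule for strongly convex losses and exact subproblem solutions. For large $n$ and every $2\le m\le n-2$, we construct a support vector problem and an initial point for which, with probability at least $1-3/n$, halving the dual gap takes a tower of exponentials of height $\min\{n-m,\lfloor n/2\rfloor\}$. Full blocks need $O(\log n)$ iterations on the same problem. Polynomially growing steps still give a tower of half this height. With geometric steps, the method nevertheless converges almost surely for all but finitely many confidence levels. At these levels, if the dual solution is unique, strictly complementary, and supported on $r<n$ scenarios, the full-block rate holds eventually if and only if $m>r$. For $m\le r$, no step-size rule gives the rate $O(1/k)$.

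## 1. Introduction and motivation

The conditional value-at-risk [10] measures the expected loss over the worst outcomes of a decision. At high confidence levels, few scenarios affect its value, so an optimization method benefits from learning which ones do.

Asness, Keith, Lazarov, Malandii, and Uryasev [1] proposed the method EASIeST for this purpose. It maintains a dual distribution over scenarios and updates a block of its weights by an entropic proximal step. Two choices are meant to make it fast. The block is drawn from the current distribution, which we call *self-sampling*, and the step sizes grow geometrically.

These choices can work against each other. A large step gives a currently unimportant scenario an exponentially small weight. If that scenario matters later, it is drawn again only after an exponentially long wait, and the step size keeps growing in the meantime. We show that this delay can compound along a chain whose length is linear in the number of scenarios.

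### 1.1. Related work on sampling from the current iterate

For full blocks, the convergence rate follows from Chen and Teboulle [3]. The first version of the EASIeST paper asserts the same estimate for random blocks whenever all sampling probabilities are positive [1, Section 3.3]. The revised version bases its block theory on a uniform coverage condition instead [2, Section 3.1]. It observes that self-sampling need not satisfy this condition, and it restores the condition by mixing in the nominal distribution. Its experiments retain pure self-sampling, which is the rule analyzed here. For Euclidean block methods with a sum constraint and fixed sampling probabilities, see Necoara, Nesterov, and Glineur [8].

Chen, Li, and So [4] showed that Bregman methods can stall for arbitrarily long near the boundary. Their convex example starts close to the trap, and their example with a benign start is nonconvex. Our problem is convex and its initial divergence is at most one, so full updates cannot stall on it.

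The closest lower bounds come from reinforcement learning. Li, Wei, Chi, and Chen [6] compounded delays along a chain to show that softmax policy gradient can take time doubly exponential in the effective horizon. We borrow the idea of compounding, and we use a variant of Nesterov's tridiagonal quadratic [9] as the chain. Chung et al. [5] and Mei et al. [7] studied the feedback between sampling and updating. The latter showed that a class of on-policy methods cannot beat $O(1/k)$ while converging almost surely. Theorem 4.2(i) is an analogue of that barrier, and Theorem 4.2(ii) identifies the block size at which it disappears.

### 1.2. Background

Let $p_1,\dots,p_n>0$ be scenario probabilities and let $\alpha\in(0,1)$. Define the caps $u_i=p_i/(1-\alpha)$ and the sets
$$
\mathcal Q=\{q\in\mathbb R^n:0\le q\le u,\ \mathbf 1^\top q=1\},\qquad
\mathcal Q^\circ=\{q\in\mathcal Q:0<q_i<u_i\text{ for all }i\}.
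$$
Throughout, $\mathcal X\subseteq\mathbb R^d$ is nonempty, closed, and convex, and each loss $F_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $\mu>0$. Write $F=(F_1,\dots,F_n)$. The problem is
$$
\min_{x\in\mathcal X}\operatorname{CVaR}_\alpha(F(x)),\qquad
\operatorname{CVaR}_\alpha(F(x))=\max_{q\in\mathcal Q}\langle q,F(x)\rangle ,
$$
and $x^\star$ denotes its solution. Let $x(q)$ minimize $\langle q,F(\cdot)\rangle$ over $\mathcal X$. The dual objective is $\varphi(q)=-\langle q,F(x(q))\rangle$, and $q^\star$ denotes a minimizer of $\varphi$ over $\mathcal Q$. The Fermi–Dirac entropy generates the divergence
$$
D(q,q')=\sum_{i=1}^n\Big[q_i\ln\frac{q_i}{q_i'}+(u_i-q_i)\ln\frac{u_i-q_i}{u_i-q_i'}\Big].
$$

**Algorithm 1 (self-sampled EASIeST with exact subproblems [1]).** Given $q^0\in\mathcal Q^\circ$, a block size $2\le m\le n$, and step sizes $\gamma_k>0$, repeat for $k=1,2,\dots$:

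*Step 1.* Draw $m$ indices successively, each with probability proportional to $q^{k-1}$ among those not yet drawn. They form the block $\mathcal B_k$.

*Step 2.* Set
$$
q^k=\arg\min\big\{\gamma_k\varphi(q)+D(q,q^{k-1}):q\in\mathcal Q,\ q_i=q_i^{k-1}\text{ for }i\notin\mathcal B_k\big\}.
$$

The primal iterate $x^k=x(q^k)$ solves the smoothed CVaR subproblem of [1]. We write $\mathcal E_k=\varphi(q^k)-\varphi(q^\star)$ for the dual gap. For $m=n$, one has [3, Theorem 3.4]
$$
\mathcal E_k\le \frac{D(q^\star,q^0)}{\gamma_1+\dots+\gamma_k}. \tag{1.1}
$$
Steps are *geometric* if $\gamma_k=\gamma_0c^k$ with $\gamma_0>0$ and $c>1$. The experiments in [1] use $c=1.08$. Finally, set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$.

### 1.3. Contributions

We examine how much of (1.1) remains true for Algorithm 1 when $m<n$.

**Main contributions.**

- *A tower lower bound.* For geometric steps, large $n$, and $2\le m\le n-2$, halving the gap can take more than $\operatorname{tow}(\min\{n-m,\lfloor n/2\rfloor\})$ iterations with high probability. The example has dimension $n$ and a strongly convex quadratic dual. Its initial weights are nonuniform, but they and the initial gap are only polynomially small. Polynomially growing steps give a tower of half the height (Theorem 3.1).
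- *Convergence without exploration.* For geometric steps and every $m\ge2$, the method converges almost surely, provided that no subset of the caps sums to one (Theorem 4.1).
- *An exact threshold for the block size.* Suppose that $q^\star$ is unique, strictly complementary, and supported on $r<n$ scenarios. If $m\le r$, then $\limsup_k k\mathcal E_k=\infty$ almost surely for every step-size rule. If $m>r$, then under the assumptions of Theorem 4.1, estimate (1.1) holds almost surely for all large $k$ (Theorem 4.2).

### 1.4. Paper organization

Section 2 collects properties of a single iteration. Section 3 proves the tower lower bound. Section 4 establishes convergence and the threshold. Section 5 discusses what remains open.

## 2. Block steps and block sampling

This section records the deterministic and probabilistic facts used in the proofs.

### 2.1. Optimality conditions

The minimizers $x(q)$ are unique and uniformly bounded, so they depend continuously on $q\in\mathcal Q$. Strong convexity of $\langle q',F(\cdot)\rangle$ gives
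$$
\varphi(q')\ge\varphi(q)+\langle F(x(q)),q-q'\rangle+\tfrac\mu2\|x(q)-x(q')\|^2,\qquad q,q'\in\mathcal Q. \tag{2.1}
$$
Applying (2.1) in both directions shows that $\varphi$ is differentiable on $\mathcal Q$ with gradient $-F(x(q))$.

Write $F_i^k=F_i(x^k)$, and define the logits $s_i^k=\ln\big(q_i^k/(u_i-q_i^k)\big)$. Call an index $i$ *$\eta$-fractional* at $q$ if $\eta\le q_i\le u_i-\eta$.

**Lemma 2.1 (Block step).** *Every iterate lies in $\mathcal Q^\circ$, and the following statements hold.*

(i) *There is a number $t_k$ between the smallest and largest of the $F_i^k$, $i\in\mathcal B_k$, such that*
$$
s_i^k-s_i^{k-1}=\gamma_k(F_i^k-t_k),\qquad i\in\mathcal B_k. \tag{2.2}
$$

(ii) *The gap satisfies*
$$
\mathcal E_{k-1}-\mathcal E_k\ge\sum_i|q_i^k-q_i^{k-1}|\,|F_i^k-t_k|+\tfrac\mu2\|x^k-x^{k-1}\|^2 . \tag{2.3}
$$

(iii) *If $\min_{i\in U}F_i^k>\max_{i\notin U}F_i^k$, then iteration $k$ does not decrease the total weight of $U$.*

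(iv) *Suppose that $\gamma_k\to\infty$, and fix $\eta>0$. On every sample path, $F_i^k-t_k\to0$ uniformly over those $i\in\mathcal B_k$ that are $\eta$-fractional at $q^{k-1}$.*

*Proof.* The entropy has infinite slope at $0$ and $u_i$, and $q^{k-1}$ is feasible in Step 2. Hence $q^k\in\mathcal Q^\circ$ by induction. Equation (2.2) is the first-order condition, with $t_k$ the multiplier of the mass constraint. The increments of the weights sum to zero and have the signs of $F_i^k-t_k$. This locates $t_k$, and it yields (2.3) from (2.1) with $q=q^k$ and $q'=q^{k-1}$.

For (iii), if $t_k\le\min_{i\in U}F_i^k$, then no weight in $U$ decreases. Otherwise, no weight outside $U$ increases.

For (iv), changing the logit of an $\eta$-fractional index by at least $1$ changes its weight by at least some $c_\eta>0$. Thus (2.2) and (2.3) give
$$
|F_i^k-t_k|\le\max\{1/\gamma_k,\ (\mathcal E_{k-1}-\mathcal E_k)/c_\eta\}\to0.\qquad\square
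$$

### 2.2. Inclusion probabilities

**Lemma 2.2 (Sampling without replacement).** *Let $\mathcal B$ be drawn from $q\in\mathcal Q^\circ$ as in Step 1, and let $i\ne j$.*

(i) *$\mathbb P(i\in\mathcal B)\ge q_i$ and $\mathbb P(i,j\in\mathcal B)\ge q_iq_j$.*

(ii) *If at least $m$ indices have weight at least $\eta$, then $\mathbb P(i\in\mathcal B)\le mq_i/\eta$.*

(iii) *$\mathbb P(i\in\mathcal B,\ j\notin\mathcal B)\le mq_i/q_j$ and $\mathbb P(j\in\mathcal B\mid i\in\mathcal B)\ge q_j^2/(m+1)$.*

*Proof.* Part (i) follows by considering the first two draws. In (ii), the undrawn mass is at least $\eta$ before each of the $m$ draws. Similarly, it is at least $q_j$ as long as $j$ is undrawn, which proves the first bound in (iii). Combining that bound with (i) proves the second. $\square$

Let $\mathcal H_k$ denote the history through iteration $k$. Call $k$ a *visit* to $i$ if $i\in\mathcal B_k$. Let $T_{i,h}$ be the $h$th visit, with $T_{i,0}=0$. A weight is positive and constant between visits, so all $T_{i,h}$ are almost surely finite.

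If events $A_k\in\mathcal H_k$ satisfy $\mathbb P(A_k,\ i\in\mathcal B_k\mid\mathcal H_{k-1})\le\rho\,\mathbb P(i\in\mathcal B_k\mid\mathcal H_{k-1})$ for all $k$, then
$$
\mathbb P(A_{T_{i,h}}\mid\mathcal H_{T_{i,h-1}})\le\rho. \tag{2.4}
$$
This follows by summing over $k$, since $\{T_{i,h-1}<k\le T_{i,h}\}\in\mathcal H_{k-1}$.

We also use Lévy's conditional Borel–Cantelli lemma [11, Section 12.15]. For events $A_h$ adapted to a filtration $(\mathcal G_h)$, it states that, almost surely, infinitely many $A_h$ occur if and only if $\sum_h\mathbb P(A_h\mid\mathcal G_{h-1})=\infty$.

## 3. A tower lower bound

This section proves the main result. Section 3.1 constructs the problem, Section 3.2 analyzes a single visit, and Section 3.3 orders the visits in time.

**Theorem 3.1 (Time to halve the gap).** *Let $(\gamma_k)$ be a deterministic sequence such that $\gamma_k/k^\sigma$ is eventually nondecreasing for some $\sigma\in(0,1]$. There are constants $C$, depending only on $\sigma$, and $n_0$ with the following property. Let*
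$$
n\ge n_0,\qquad 2\le m\le n-2,\qquad L=\min\{n-m,\lfloor n/2\rfloor\}.
$$
*There exist vectors $z_1,\dots,z_n\in\mathbb R^n$ of norm at most $3$ and a probability vector $q^0$ with entries at least $n^{-C}$ such that, for*
$$
\mathcal X=\mathbb R^n,\qquad F_i(x)=\tfrac12\|x\|^2-\langle z_i,x\rangle, \tag{3.1}
$$
*and every $(p,\alpha)$ with $\min_iu_i\ge4/n$, the following statements hold.*

(i) *The dual $\varphi$ is a strongly convex quadratic on $\mathcal Q$. Moreover, $q^0,q^\star\in\mathcal Q^\circ$, $D(q^\star,q^0)\le1$, and $\mathcal E_0\ge n^{-C}$.*

(ii) *With probability at least $1-3/n$, Algorithm 1 satisfies*
$$
\operatorname{CVaR}_\alpha(F(x^k))-\operatorname{CVaR}_\alpha(F(x^\star))\ \ge\ \mathcal E_k\ \ge\ \tfrac12\mathcal E_0
\qquad\text{for all }k\le\operatorname{tow}(\lceil L/2\rceil).
$$

(iii) *For geometric steps, (ii) holds for all $k\le\operatorname{tow}(L)$.*

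**Remark 3.1 (Scope of the example).** The losses (3.1) define the CVaR support vector model of [1, Section 5.1], without intercept and with unit regularization. The condition on the caps holds for equally likely scenarios and every $\alpha\ge3/4$. It also holds for $p=q^0$ and $1-\alpha\le n^{1-C}/4$, in which case the method starts from the nominal distribution. With full blocks and geometric steps, (1.1) and part (i) show that $O(\log n)$ iterations halve the gap.

### 3.1. The construction

All estimates in this section hold for sufficiently large $n$, uniformly in $m$, $p$, and $\alpha$. Set
$$
\theta=n^{-8},\qquad \nu=\lceil20/\sigma\rceil,\qquad R=n^\nu,\qquad C=4\nu .
$$
Then $R^{\sigma/2}\ge n^{10}$. By the assumption on the steps, $\gamma_k$ is nondecreasing for $k\ge R$, and
$$
\theta\gamma_k\ge10k^{\sigma/2}\ge10n^{10},\qquad \gamma_k\ge\ln k,\qquad \gamma_{Rk}\ge n^{20}\gamma_k\qquad(k\ge R). \tag{3.2}
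$$

Call the scenarios $1,\dots,L$ *links* and the others *anchors*. There are at least $\max\{m,n/2\}$ anchors. The *neighbors* of link $j$ are those of $j-1$ and $j+1$ that are links. On the links, define
$$
q_L^\star=\theta n^3,\qquad q_j^\star=q_{j+1}^\star+\theta(L+1-j)\quad(j<L),\qquad
q_j^0=\begin{cases}R^{-2},&j\text{ odd},\\ R^{-4},&j\text{ even}.\end{cases}
$$
In both vectors, the anchors share the remaining mass equally. Every link satisfies $q_j^0\le\theta/4$ and $\theta n^3\le q_j^\star\le2\theta n^3$.

Define an invertible matrix $W$ by
$$
(Wy)_j=y_j-y_{j+1}\quad(j<L),\qquad (Wy)_L=n^{-3/2}y_L,\qquad (Wy)_i=n^{-5/2}y_i\quad(i>L).
$$
Put $z_i=W(e_i-q^\star)$, where $e_i$ is the $i$th unit vector. Since $\|W\|\le2$, we have $\|z_i\|\le3$. For $q\in\mathcal Q$,
$$
x(q)=W(q-q^\star),\qquad \varphi(q)=\tfrac12\|W(q-q^\star)\|^2 .
$$
Thus $q^\star$ is indeed the dual solution. Moreover, $\operatorname{CVaR}_\alpha(F(x))\ge\langle q^\star,F(x)\rangle=\frac12\|x\|^2$, with equality at $x=0$. Hence $x^\star=0$, and the first inequality in Theorem 3.1(ii) always holds.

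Up to a term common to all $i$, the loss $F_i(x(q))$ equals $v_i(q):=\big(W^\top W(q^\star-q)\big)_i$. Direct calculation gives
$$
\begin{aligned}
v_j(q)&=-\theta+q_{j-1}+q_{j+1}-2q_j &&(2\le j<L),\\
v_L(q)&=-\theta+q_{L-1}-(1+n^{-3})q_L,\\
v_i(q)&=n^{-5}(q_i^\star-q_i) &&(i>L).
\end{aligned} \tag{3.3}
$$
A link $j\ge2$ therefore has a low loss until one of its neighbors acquires weight.

**Lemma 3.2 (The initial sublevel set).** *Part (i) of Theorem 3.1 holds. If $q_L^k\le\theta/4$, then $\mathcal E_k\ge\mathcal E_0/2$. Furthermore, every iterate $q=q^k$ satisfies $\|v(q)\|_\infty\le1/4$ and*
$$
q_j\le4n^{-5}\quad(j\le L),\qquad \frac1{2n}\le q_i\le\frac3n,\quad |v_i(q)|\le\frac\theta4\quad(i>L). \tag{3.4}
$$

*Proof.* The entries of $q^0$ and $q^\star$ are positive and at most $2/n$, so both vectors lie in $\mathcal Q^\circ$. They differ by at most $2\theta n^3$ in each coordinate. The three groups of rows of $W$ give
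$$
2\mathcal E_0\le\theta^2\frac{(L+2)^3}{3}+\theta^2n^3+4\theta^2n^2\le\tfrac32\theta^2n^3 .
$$
If $q_L\le\theta/4$, row $L$ alone gives $2\varphi(q)\ge\frac34\theta^2n^3$. This proves the claim about $\mathcal E_k$, and it shows that $\mathcal E_0\ge\frac38n^{-13}\ge n^{-C}$.

On the anchors, $q_i^\star\le q_i^0$. Apply $\ln y\le y-1$ to the second term of the divergence, and use $\mathbf 1^\top(q^0-q^\star)=0$. This yields
$$
D(q^\star,q^0)\le4\ln R\sum_{j\le L}q_j^\star+\sum_{i=1}^n\frac{(q_i^0-q_i^\star)^2}{u_i-q_i^0}\le4\nu n^{-4}\ln n+4n^{-8}\le1 .
$$

By (2.3), the vector $y=q^k-q^\star$ satisfies $\|Wy\|^2\le\frac32\theta^2n^3$. Consequently, $\|v(q^k)\|_\infty\le2\|Wy\|\le1/4$. For an anchor, $|y_i|\le2\theta n^4$, which gives both anchor bounds. For a link, the Cauchy–Schwarz inequality gives
$$
|y_j|\le|y_L|+\sum_{l<L}|y_l-y_{l+1}|\le(n^{3/2}+\sqrt L)\|Wy\|\le2\theta n^3.
$$
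Hence $q_j^k\le4\theta n^3=4n^{-5}$. $\square$

### 3.2. A single visit

**Lemma 3.3 (Effect of a visit).** *Let $k\ge R$ be a visit to a link $j$. Then $q_j^k\ge e^{-\gamma_k}q_j^{k-1}$. Suppose in addition that $j\ge2$, that $\mathcal B_k$ contains an anchor, and that each neighbor of $j$ has weight at most $\theta/4$ in $q^k$. Then*
$$
q_j^k\le e^{-\theta\gamma_k/8}q_j^{k-1}.
$$

*Proof.* A link always has weight at most $u_j/2$. Thus $\ln(q_j^k/q_j^{k-1})$ differs from $s_j^k-s_j^{k-1}$ by at most $1$. By Lemma 2.1(i) and $\|v\|_\infty\le1/4$, the logit changes by at most $\gamma_k/2$. This proves the lower bound.

Now let $i\in\mathcal B_k$ be an anchor. By (3.4) and $u_i\ge4/n$, its logit changes by at most $\ln6+\ln\frac72<4$. Equations (3.3) and (3.4) give $v_j(q^k)\le-\theta/2$ and $v_i(q^k)\ge-\theta/4$. Subtracting the equations (2.2) for $j$ and $i$, we obtain
$$
\ln(q_j^k/q_j^{k-1})\le5-\theta\gamma_k/4\le-\theta\gamma_k/8.\qquad\square
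$$

Call the $h$th visit to a link $j$ *regular* if its block contains an anchor and
$$
\frac{n^{-5}}{w}\le T_{j,h}-T_{j,h-1}\le\frac nw,\qquad\text{where } w=q_j^{T_{j,h-1}} . \tag{3.5}
$$

**Lemma 3.4 (Regularity).** *With probability at least $1-3/n$, the first $L$ visits to every link are regular.*

*Proof.* Condition on $\mathcal H_{T_{j,h-1}}$. Until the next visit, Lemma 2.2 and (3.4) show that each iteration includes $j$ with conditional probability between $w$ and $2n^2w$. The two inequalities in (3.5) therefore fail with probabilities at most $2n^{-3}$ and $(1-w)^{\lfloor n/w\rfloor}\le e^{1-n}$, respectively.

The links have total mass at most $2n^{-4}$. As long as a block contains only links, the undrawn mass is at least $1/2$. Since $m\ge2$, the probability that a block contains $j$ and no anchor is at most
$$
m\cdot2w\cdot(4n^{-4})^{m-1}\le8n^{-3}w.
$$
By Lemma 2.2(i) and (2.4), the next visit lacks an anchor with probability at most $8n^{-3}$. A union bound over $L^2\le n^2/4$ visits completes the proof. $\square$

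### 3.3. Proof of Theorem 3.1

It remains to prove (ii) and (iii). We work on the event of Lemma 3.4, where the argument is deterministic. The idea is that odd and even links are visited in alternating time windows, so that weight advances by at most one link per window.

*Step 1: The windows.* Define the integers
$$
a_1=R,\qquad b_1=nR^2,\qquad a_2=n^{-5}R^4,\qquad b_2=nR^4,
$$
$$
a_{l+2}=\big\lceil\exp(\theta\gamma_{a_l}/10)\big\rceil,\qquad b_{l+2}=\big\lfloor\exp(3n\gamma_{b_l})\big\rfloor .
$$
By (3.2) and induction, $R\le a_l\le b_l$. We claim that
$$
a_{l+1}\ge Rb_l\qquad(l\ge1). \tag{3.6}
$$
For $l=1$, this follows from $R\ge n^6$. For $l=2$, it follows from $a_3\ge\exp(n^{10})$. If it holds for $l$, then (3.2) gives $\gamma_{a_{l+1}}\ge n^{20}\gamma_{b_l}$. Therefore
$$
\ln a_{l+3}\ge n^{12}\gamma_{b_l}/10\ge3n\gamma_{b_l}+\ln R,
$$
which proves (3.6) for $l+2$.

*Step 2: The order of the visits.* We prove the following statement for $1\le l\le L$.

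> $(P_l)$ For every link $j\ge l$ with the same parity as $l$, visit number $\lceil l/2\rceil$ lies in $[a_l,b_l]$, and every earlier visit decreases the weight of $j$.

Statements $(P_1)$ and $(P_2)$ follow from (3.5) and the initial weights. Assume $(P_l)$ and $(P_{l+1})$, where $l+2\le L$. Let $j\ge l+2$ have the parity of $l$. Put $h=\lceil l/2\rceil$ and $T=T_{j,h}$, so that $T\in[a_l,b_l]$.

Statement $(P_{l+1})$ applies to the neighbors of $j$. Since $T<a_{l+1}$ by (3.6), their weights in $q^T$ are at most their initial weights, and hence at most $\theta/4$. By Lemma 3.3, the visit at time $T$ decreases the weight of $j$, and the new weight $w=q_j^T$ is at most $e^{-\theta\gamma_T/8}$.

All $h\le n$ visits to $j$ so far lie in $[R,T]$. The lower bound in Lemma 3.3 thus gives $w\ge R^{-4}e^{-n\gamma_T}\ge e^{-2n\gamma_T}$. Regularity of the next visit and (3.2) now yield
$$
e^{\theta\gamma_T/10}\le n^{-5}e^{\theta\gamma_T/8}\le T_{j,h+1}\le T+ne^{2n\gamma_T}\le e^{3n\gamma_T}.
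$$
Since $\gamma_{a_l}\le\gamma_T\le\gamma_{b_l}$, the integer $T_{j,h+1}$ lies in $[a_{l+2},b_{l+2}]$. This proves $(P_{l+2})$.

By $(P_L)$, we have $q_L^k\le q_L^0\le\theta/4$ for all $k<a_L$. Lemma 3.2 gives $\mathcal E_k\ge\mathcal E_0/2$ for these $k$.

*Step 3: The size of $a_L$.* Put $y_l=a_l^{\sigma/4}$, so that $n^5\le y_l<a_l$. By (3.2),
$$
\ln y_{l+2}\ge\tfrac{\sigma}{40}\theta\gamma_{a_l}\ge\tfrac\sigma4y_l^2\ge y_l .
$$
Hence $y_{l+2}\ge2^{y_l}$ and $a_L>\operatorname{tow}(\lceil L/2\rceil)$, which proves (ii).

For geometric steps, use $a_l\ge y_l^4$ and $\theta\ge y_l^{-2}$ to obtain
$$
\ln y_{l+2}\ge\tfrac{\sigma}{40}\gamma_0\,y_l^{-2}c^{\,y_l^4}\ge2^{y_l}.
$$
Hence $y_{l+2}\ge2^{2^{y_l}}$. Since $y_1,y_2\ge\operatorname{tow}(2)$, we get $a_L>\operatorname{tow}(L)$, which proves (iii). $\square$

## 4. Convergence analysis

We now return to general strongly convex losses. Section 4.1 gives conditions under which the method converges despite such delays. Section 4.2 determines when it eventually attains the rate (1.1). Below, "large $k$" may depend on the sample path.

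### 4.1. Almost sure convergence

We use the condition
$$
\sum_{i\in I}u_i\ne1\qquad\text{for every }I\subseteq\{1,\dots,n\}. \tag{4.1}
$$
For fixed $p$, it excludes finitely many values of $\alpha$. For equally likely scenarios, it says that $(1-\alpha)n$ is not an integer. In particular, it is compatible with Theorem 3.1.

**Theorem 4.1 (Convergence without exploration).** *Assume geometric steps and (4.1). For every $2\le m\le n$ and $q^0\in\mathcal Q^\circ$, Algorithm 1 satisfies $\mathcal E_k\to0$ and $x^k\to x^\star$ almost surely.*

*Proof.* The proof has three steps.

*Step 1: The primal iterates converge.* By (2.3), $x^k-x^{k-1}\to0$, and therefore $F^k-F^{k-1}\to0$. Fix a rational $\eta>0$. Call $k$ *unbalanced* if two indices $i,j$ are $\eta$-fractional at $q^{k-1}$ and $|F_i^{k-1}-F_j^{k-1}|\ge\eta$.

At an unbalanced iteration, the block contains such a pair with conditional probability at least $\eta^2$. By Lemma 2.1(iv), it can contain one only finitely often. Lévy's lemma shows that, almost surely, only finitely many iterations are unbalanced. Thus, at every cluster point $\bar q$ of $(q^k)$, the losses $F_i(x(\bar q))$ agree on all indices with $0<\bar q_i<u_i$.

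Suppose that two cluster points $\bar q,\bar q'$ have the same coordinates equal to zero and the same coordinates equal to their caps. Then $\langle F(x(\bar q)),\bar q-\bar q'\rangle=0$. Monotonicity of the gap gives $\varphi(\bar q)=\varphi(\bar q')$, so (2.1) implies $x(\bar q)=x(\bar q')$. The bounded sequence $(x^k)$ therefore has finitely many cluster points. Its increments vanish, so it converges to some $\bar x$.

*Step 2: A limiting threshold.* Partition the scenarios into *levels* according to the value of $F_i(\bar x)$. By Lemma 2.1(iii), the total weight above any level is eventually nondecreasing. Hence the weight of each level converges.

These limits sum to one. By (4.1), the limiting weight of some level $S$ is not a subset sum of its caps. For all sufficiently small $\eta$, this level contains an $\eta$-fractional index at every large $k$. Let $\bar t$ be the value of $F_i(\bar x)$ on $S$.

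*Step 3: Weights away from the threshold.* We show that $F_i(\bar x)>\bar t$ implies $q_i^k\to u_i$.

First fix a deterministic set $S'$, an index $i\notin S'$, a rational $\eta>0$, and an integer $J\ge1$. Call a visit $k$ to $i$ *good* if $\mathcal B_k$ contains a member of $S'$ that is $\eta$-fractional at $q^{k-1}$, or if $S'$ has no such member. By Lemma 2.2(iii) and (2.4), each visit is good with conditional probability at least $\eta^2/(m+1)$.

Apply Lévy's lemma to the visit numbers in each residue class modulo $J$. It shows that, almost surely, if $q_i\le u_i-\eta$ after infinitely many visits, then infinitely many of these visits are followed by $J$ consecutive good ones. This holds simultaneously for the countably many choices of $(S',i,\eta,J)$, so we may now choose them according to the sample path.

Suppose that $\varepsilon=(F_i(\bar x)-\bar t)/2>0$ and $q_i^k\not\to u_i$. Take $S'=S$. Take $\eta$ small enough for Step 2 and such that $q_i^k\le u_i-\eta$ infinitely often. By Lemma 2.1(iv), every sufficiently late good visit satisfies $F_i^k-t_k\ge\varepsilon$.

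The losses $F_i^k$ are bounded and the steps are geometric, so (2.2) gives $|s_i^k|\le K\gamma_k$ for some constant $K$. Choose $J$ with $\varepsilon c^J\ge K+1$. Let $T$ be a late visit with $q_i^T\le u_i-\eta$ that is followed by $J$ good visits, and let $T'\ge T+J$ be the last of them. Then
$$
s_i^{T'}\ge-K\gamma_T+\varepsilon\gamma_{T'}\ge\gamma_T .
$$
For large $T$, this forces $q_i^{T'}\ge u_i-\eta/2$. By (2.3), $\mathcal E_T-\mathcal E_{T'}\ge\varepsilon\eta/2$. This cannot hold for arbitrarily large $T$, since $(\mathcal E_k)$ converges.

Reversing the signs shows that $F_i(\bar x)<\bar t$ implies $q_i^k\to0$. Every cluster point $\bar q$ therefore maximizes $\langle\cdot,F(\bar x)\rangle$ over $\mathcal Q$. Since $\bar x=x(\bar q)$, the pair $(\bar x,\bar q)$ is a saddle point, and both claims follow. $\square$

### 4.2. The threshold for the block size

**Theorem 4.2 (Asymptotic rate).** *Suppose that the dual solution $q^\star$ is unique, that its support $S$ has size $r<n$, and that strict complementarity holds in the form*
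$$
\Delta:=\min_{j\in S}F_j(x^\star)-\max_{i\notin S}F_i(x^\star)>0 .
$$

(i) *If $m\le r$, then for every choice of positive step sizes, including adaptive choices,*
$$
\sum_k\mathcal E_k=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}k\,\mathcal E_k=\infty\qquad\text{almost surely}.
$$

(ii) *If $m\ge r+1$, the steps are geometric, and (4.1) holds, then $\mathcal E_k=o(1/\gamma_k)$ almost surely. In particular, (1.1) holds for all large $k$.*

*Proof.* Put $t^\star=\min_{j\in S}F_j(x^\star)$. The vector $q^\star$ maximizes $\langle\cdot,F(x^\star)\rangle$ over $\mathcal Q$, so $q_j^\star=u_j$ whenever $F_j(x^\star)>t^\star$. Write $\varepsilon_k=\sum_{i\notin S}q_i^k$. By (2.1),
$$
\mathcal E_k\ge\sum_j(F_j(x^\star)-t^\star)(q_j^\star-q_j^k)\ge\Delta\,\varepsilon_k . \tag{4.2}
$$

*Step 1: Small blocks.* Let $m\le r$ and fix $i\notin S$. By uniqueness and compactness, there are $\delta,\eta>0$ such that $\mathcal E_k\le\delta$ implies $q_j^k\ge\eta$ for all $j\in S$. Put $\kappa=m/\eta$, and decrease $\delta$ so that $\kappa\delta/\Delta\le1/2$. On paths where the gap never reaches $\delta$, there is nothing to prove.

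Once the gap reaches $\delta$, it remains at most $\delta$, and Lemma 2.2(ii) gives
$$
\mathbb P(i\in\mathcal B_k\mid\mathcal H_{k-1})\le\kappa q_i^{k-1}\le\tfrac12 .
$$
There are infinitely many visits to $i$, so Lévy's lemma implies $\sum_kq_i^k=\infty$. By (4.2), $\sum_k\mathcal E_k=\infty$.

Next fix an integer $M\ge1$. Let $T$ be a visit to $i$ with $\mathcal E_T\le\delta$, and put $w=q_i^T$. The next $\lceil M/w\rceil$ iterations all miss $i$ with conditional probability at least
$$
(1-\kappa w)^{\lceil M/w\rceil}\ge e^{-2\kappa(M+1)}.
$$
By Lévy's lemma, this happens after infinitely many visits. Each time, $k=T+\lceil M/w\rceil$ satisfies $k\mathcal E_k\ge\Delta M$. Since $M$ is arbitrary, (i) follows.

*Step 2: Large blocks eventually contain the support.* Under the assumptions of (ii), Theorem 4.1 gives $q^k\to q^\star$. By (4.1), some $f\in S$ has $q_f^\star<u_f$, and hence $F_f(x^\star)=t^\star$. By Lemma 2.1(iv), $t_k\to t^\star$ along the iterations with $S\subseteq\mathcal B_k$. For large such $k$, equation (2.2) gives
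$$
q_i^k\le e^{-\Delta\gamma_k/4}q_i^{k-1},\qquad i\in\mathcal B_k\setminus S. \tag{4.3}
$$
Moreover, $\varepsilon_k$ is eventually nonincreasing by Lemma 2.1(iii).

Call $k$ *productive* if $\mathcal B_k$ contains $S$ and an index of largest weight outside $S$. Since $m\ge r+1$, this has conditional probability at least $n^{-1}\prod_{j\in S}q_j^{k-1}$, which tends to a positive limit. By the strong law for bounded martingale differences, there is $\rho>0$ such that $(k/2,k]$ contains at least $\rho k$ productive iterations for all large $k$.

By (4.3), each late productive iteration multiplies $\varepsilon_k$ by at most $1-1/(2n)$. Hence $\sum_k\varepsilon_k<\infty$. Every block contains an index outside $S$, so Lemma 2.2(iii) gives
$$
\mathbb P(S\not\subseteq\mathcal B_k\mid\mathcal H_{k-1})\le\sum_{j\in S}\frac{m\,\varepsilon_{k-1}}{q_j^{k-1}} .
$$
The right-hand side is summable in $k$. By Lévy's lemma, $S\subseteq\mathcal B_k$ for all large $k$.

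From then on, no weight outside $S$ increases. Each productive iteration in $(k/2,k]$ brings one more of these weights down to at most $\exp(-\Delta\gamma_{\lceil k/2\rceil}/4)$, unless all are already that small. Consequently,
$$
\varepsilon_k\le n\exp(-\Delta\gamma_{\lceil k/2\rceil}/4)=o(1/\gamma_k).
$$

*Step 3: The gap.* Define $\tilde q$ by $\tilde q_i=q_i^k$ outside $S$, $\tilde q_f=q_f^\star-\varepsilon_k$, and $\tilde q_j=q_j^\star$ on $S\setminus\{f\}$. For large $k$, we have $\tilde q\in\mathcal Q$. Since $\varphi$ is Lipschitz on $\mathcal Q$, we have $\varphi(\tilde q)-\varphi(q^\star)=O(\varepsilon_k)$. By (2.1) and (2.2),
$$
\gamma_k\big(\varphi(q^k)-\varphi(\tilde q)\big)\le\sum_{j\in S}(s_j^k-s_j^{k-1})(\tilde q_j-q_j^k).
$$
If $q_j^\star<u_j$, both factors of the $j$th term tend to zero. If $q_j^\star=u_j$, then $s_j^k\to+\infty$ and $0\le\tilde q_j-q_j^k\le u_je^{-s_j^k}$. The $j$th term is then eventually at most $u_js_j^ke^{-s_j^k}$, which tends to zero. Thus $\gamma_k\mathcal E_k\to0$.

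Finally, $\gamma_1+\dots+\gamma_k=O(\gamma_k)$ and $D(q^\star,q^0)>0$, so (1.1) holds eventually. $\square$

**Remark 4.1 (Location of the threshold).** For equally likely scenarios,
$$
(1-\alpha)n\le r\le(1-\alpha)n+d+1 .
$$
The first inequality follows from the caps. For the second, choose $g_j\in\partial F_j(x^\star)$ such that $-\sum_jq_j^\star g_j$ is normal to $\mathcal X$ at $x^\star$. If $d+2$ weights were strictly between their bounds, some nonzero $y$ supported on them would satisfy $\sum_jy_j=0$ and $\sum_jy_jg_j=0$. A small move along $y$ would preserve both $x(q)$ and $\varphi(q)$, contradicting uniqueness. The threshold is thus the effective tail size, up to an additive term of order $d$.

## 5. Conclusion

For strongly convex losses, geometric steps, and confidence levels satisfying (4.1), self-sampled EASIeST converges without added exploration. Under the nondegeneracy assumptions of Theorem 4.2, it eventually attains the full-block rate exactly when its blocks are larger than the support of the dual solution.

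Its worst-case complexity is very different. With steps that grow polynomially or geometrically, and blocks that omit a fixed fraction of the scenarios, no bound built from a fixed number of exponentials in $n$, the inverse accuracy, and the inverse initial weights can hold. Such a guarantee requires a change to the sampling rule, such as the mixture in [2], or more slowly growing steps.

The lower bound has three restrictions that we have not removed. It uses dimension $d=n$, it requires a nonuniform initial distribution, and it does not cover bounded step sizes. We also leave open whether condition (4.1) is needed in Theorem 4.1.
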